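\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}

\title{\bf A Direct Proof of Safety for High Order Robust Adaptive Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the safety theorem of Cohen and Belta for High Order Robust Adaptive Control Barrier Functions (HO-RaCBFs). The setting is theirs: the unknown parameters are constant, lie in a known polytope containing the initial estimate, and appear no earlier than the input in the derivatives of the barrier function, and the controller satisfies the barrier constraint on an open neighborhood of the set to be kept invariant. We show that a single function, the sum of the squared violations of the high order constraints, obeys a linear differential inequality and therefore cannot leave zero. This one calculation replaces the tangent cones, nonlinear comparison systems, and induction on the relative degree used in earlier proofs. Examples illustrate the calculation and the role of the hypotheses.
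\end{abstract}

\section{Introduction}
Control Barrier Functions (CBFs) \cite{Ames} turn a safety requirement $h(x)\geq0$ into a constraint on the control input. If the input first appears in the $r$th derivative of $h$, exponential and high order CBFs (HOCBFs) \cite{Nguyen,Xiao,Tan} build a chain of functions $\psi_0=h,\psi_1,\dots,\psi_r$ and constrain only the last one. If the model has unknown parameters, adaptive CBFs \cite{Taylor,Lopez,Isaly} account for the estimation error. Cohen and Belta \cite{Cohen} combined the two constructions in the High Order Robust Adaptive CBF (HO-RaCBF). Their main theorem \cite[Thm.~2]{Cohen} states that the resulting controllers keep $\psi_0,\dots,\psi_{r-1}$ nonnegative while the parameters are being learned.

The proof in \cite{Cohen} is a reduction to two imported results: the estimation bound of \cite{Isaly} and the HOCBF invariance theorem of \cite{Tan}, on which recent extensions also build \cite{Pan}. The invariance theorem carries most of the difficulty. In \cite{Tan} it is stated for time-invariant feedback and derived from Brezis's theorem through tangent cones, a route that needs additional care where the gradients of the constraints degenerate (see Sec.~\ref{sec:hyp}). The shortest alternative we know is that of \cite[Thm.~4]{Xiao}. It descends the chain by induction, applying at each level a scalar lemma from \cite{Glotfelter} that rests on comparison with a nonlinear differential equation. More general scalar and vector comparison arguments are developed in \cite{Konda,Panja}.

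In this paper we prove \cite[Thm.~2]{Cohen}, in its original setting and for every relative degree, without any of these results. The proof treats the whole chain at once through
\[
    W=\sum_{i=0}^{r-1}\min\{\psi_i,0\}^2,
\]
which satisfies $\dot W\leq 2W$ wherever $\psi_r\geq0$. The nonlinear terms of the chain have a favorable sign and are simply discarded, so only an integrating factor is needed to conclude. The stabilization results of \cite{Cohen} are separate from this theorem and are not treated here.

The ingredients have clear precedents. Differentiating a squared negative part is Stampacchia's truncation method for maximum principles \cite[Ch.~10]{Brezis}, and differential inequalities for the distance to a set underlie the classical invariance theorems \cite{Redheffer}. The quantity $\sqrt W$ appears in the stability analysis of \cite{Tan}, where it is estimated by vector comparison and induction. Arguing just outside the safe set is also standard \cite{Maghenem}. Our treatment of the estimator is that of \cite{Isaly,Cohen}, written out in full. The contribution is the observation that differentiating $W$ directly makes the HOCBF invariance theorem and its supporting results unnecessary. To our knowledge, this calculation has not appeared in the HOCBF literature.

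\section{Mathematical Preliminaries}
We work with the uncertain system
\begin{equation}\label{eq:dyn}
    \dot x=f(x)+Y(x)\theta+g(x)u,
\end{equation}
where $x\in\R^n$, $u\in\mathcal U\subseteq\R^m$, the maps $f,Y,g$ are known and locally Lipschitz, and $\theta\in\R^p$ is an unknown constant. Closed-loop solutions are continuous and piecewise continuously differentiable on a maximal interval $\mathcal I=[0,t_{\max})$. Statements about time derivatives are understood to hold at all but finitely many times in each compact subinterval. A set is \emph{forward invariant} if solutions starting in it remain in it on $\mathcal I$. Norms are Euclidean, and $L_fh\coloneqq\frac{\partial h}{\partial x}f$, with $L_Yh$ and $L_gh$ defined likewise.

A function $h:\R^n\to\R$ has \emph{relative degree} $r$ on a set $\mathcal R$ if $L_gL_f^{i-1}h\equiv0$ for $1\leq i\leq r-1$ and $L_gL_f^{r-1}h\neq0$ on $\mathcal R$. An \emph{extended class $\mathcal K$ function} is a continuous, strictly increasing function $\alpha$ on an open interval about zero with $\alpha(0)=0$.

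\begin{assumption}[\cite{Cohen}]\label{as:rd}
    The function $h$, of relative degree $r$, satisfies $L_YL_f^{i-1}h\equiv0$ for $1\leq i\leq r-1$.\footnote{In \cite{Cohen} it is also assumed that $L_YL_f^{r-1}h\neq0$ on some set and that $f(0)=0$ and $Y(0)=0$. We do not need these conditions.}
\end{assumption}

Given differentiable extended class $\mathcal K$ functions $\alpha_1,\dots,\alpha_r$, the HOCBF chain of \cite{Xiao,Tan} is
\begin{equation}\label{eq:psi}
    \psi_0\coloneqq h,\qquad \psi_i\coloneqq\dot\psi_{i-1}+\alpha_i(\psi_{i-1}),\quad 1\leq i\leq r,
\end{equation}
with derivatives taken along \eqref{eq:dyn}. As in \cite{Cohen}, the data are taken smooth enough for the chain to be defined, with $\psi_0,\dots,\psi_{r-1}$ differentiable. For $i<r$, the chain rule and Assumption~\ref{as:rd} express $\psi_i$ through $h,L_fh,\dots,L_f^ih$, so it is a known function of $x$ alone. The input and the parameters enter only in
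\begin{equation}\label{eq:psir}
    \psi_r=L_f\psi_{r-1}+L_Y\psi_{r-1}\theta+L_g\psi_{r-1}u+\alpha_r(\psi_{r-1}).
\end{equation}
The set to be kept invariant, written $\cap_{i=1}^r\mathcal C_i$ in \cite{Cohen}, is the closed set
\[
    \mathcal S\coloneqq\{x\in\R^n\,|\,\psi_0(x)\geq0,\dots,\psi_{r-1}(x)\geq0\}.
\]

We use one fact from calculus. If $w$ is continuous and $a$ is piecewise continuous on $[t_0,t_1]$, then
\begin{equation}\label{eq:factor}
    \dot w\leq aw\quad\implies\quad w(t_1)\leq w(t_0)\,e^{\int_{t_0}^{t_1}a(\tau)d\tau}.
\end{equation}
Indeed, $w(t)\exp(-\int_{t_0}^ta)$ has nonpositive derivative, so it is nonincreasing by the mean value theorem.

\section{Safety via High Order Robust Adaptive Control Barrier Functions}
This section recalls the adaptive controller of \cite{Cohen} and proves that it is safe.

\begin{assumption}[\cite{Cohen}]\label{as:theta}
    A known convex polytope $\Theta\subset\R^p$ contains $\theta$ and the initial estimate $\hat\theta(0)$.\footnote{The condition on $\hat\theta(0)$ is imposed in \cite[Lem.~1]{Cohen}, where the update law and the margin $\nu$ are introduced.}
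\end{assumption}

Let $\tilde\theta\coloneqq\theta-\hat\theta$, and let $\tilde\vartheta_i\coloneqq\max_{a,b\in\Theta}|a_i-b_i|$ be the width of $\Theta$ in coordinate $i$. Then $\|\tilde\theta(0)\|\leq\|\tilde\vartheta\|$.

The estimate is generated by integral concurrent learning \cite{Parikh}. A history stack, modified at isolated sampling times, stores data from finitely many past windows $[t_j-\Delta T,t_j]$. Let $\Delta x_j$ be the increment of $x$ over window $j$, and let $\mathcal F_j,\mathcal Y_j,\mathcal G_j$ be the integrals of $f(x),Y(x),g(x)u$ over it. Integrating \eqref{eq:dyn} gives
\begin{equation}\label{eq:data}
    \Delta x_j=\mathcal F_j+\mathcal Y_j\theta+\mathcal G_j.
\end{equation}
With a gain $\gamma>0$, the update law is
\begin{equation}\label{eq:update}
    \dot{\hat\theta}=\gamma\sum_j\mathcal Y_j^\top\big(\Delta x_j-\mathcal F_j-\mathcal Y_j\hat\theta-\mathcal G_j\big),
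\end{equation}
where an empty sum is zero. Let $\lambda(t)$ be the least eigenvalue of the piecewise constant matrix $\Lambda(t)\coloneqq\sum_j\mathcal Y_j^\top\mathcal Y_j$, and put
\[
    \nu(t)\coloneqq\|\tilde\vartheta\|\,e^{-\gamma\int_0^t\lambda(\tau)d\tau}.
\]
The controller replaces \eqref{eq:psir} by the computable quantity
\begin{equation}\label{eq:psihat}
\begin{aligned}
    \hat\psi_r(x,u,\hat\theta,t)\coloneqq{}&L_f\psi_{r-1}+L_Y\psi_{r-1}\hat\theta+L_g\psi_{r-1}u\\
    &+\alpha_r(\psi_{r-1})-\|L_Y\psi_{r-1}\|\nu(t)
\end{aligned}
\end{equation}
and takes its values in
\[
    \hat K_{\text{cbf}}(x,\hat\theta,t)\coloneqq\{u\in\mathcal U\,|\,\hat\psi_r(x,u,\hat\theta,t)\geq0\}.
\]

\begin{definition}[\cite{Cohen}]
    Let $\mathcal D\supset\mathcal S$ be open. We call $h$ a \emph{HO-RaCBF} of order $r$ on $\mathcal D$ if it has relative degree $r$ on a nonempty subset of $\mathcal D$ and, for the chosen $\alpha_1,\dots,\alpha_r$, we have $\sup_{u\in\mathcal U}\hat\psi_r(x,u,\hat\theta,t)\geq0$ for all $(x,\hat\theta,t)\in\mathcal D\times\Theta\times\mathcal I$.
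\end{definition}

\begin{theorem}[{\cite[Thm.~2]{Cohen}}]\label{thm:main}
    Let $h$ be a HO-RaCBF of order $r$ for \eqref{eq:dyn} on $\mathcal D$, let Assumptions~\ref{as:rd}--\ref{as:theta} hold, and let $\hat\theta$ obey \eqref{eq:update}. Suppose that $u=k(x,\hat\theta,t)$ is locally Lipschitz in $(x,\hat\theta)$, is piecewise continuous in $t$, and belongs to $\hat K_{\text{cbf}}(x,\hat\theta,t)$ whenever $x\in\mathcal D$. Then $\mathcal S$ is forward invariant.
\end{theorem}

\begin{proof}
    Fix a closed-loop solution. By \eqref{eq:data} and \eqref{eq:update}, $\dot{\tilde\theta}=-\gamma\Lambda\tilde\theta$. Hence $\frac{d}{dt}\|\tilde\theta\|^2\leq-2\gamma\lambda\|\tilde\theta\|^2$, and \eqref{eq:factor} gives $\|\tilde\theta\|\leq\nu$ on $\mathcal I$. Whenever $x\in\mathcal D$, comparing \eqref{eq:psir} with \eqref{eq:psihat} and using Cauchy--Schwarz therefore yields
    \begin{equation}\label{eq:top}
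        \psi_r=\hat\psi_r+L_Y\psi_{r-1}\tilde\theta+\|L_Y\psi_{r-1}\|\nu\geq0.
    \end{equation}

    Put $v_i\coloneqq\min\{\psi_i,0\}$ and $W\coloneqq\sum_{i=0}^{r-1}v_i^2$, so that $W=0$ exactly on $\mathcal S$. The function $\min\{s,0\}^2$ has derivative $2\min\{s,0\}$ at every $s$. Thus, by \eqref{eq:psi}, whenever $x\in\mathcal D$,
    \begin{equation}\label{eq:key}
    \begin{aligned}
        \dot W&=2\sum_{i=1}^{r}v_{i-1}\big(\psi_i-\alpha_i(\psi_{i-1})\big)\\
        &\leq2\sum_{i=1}^{r}v_{i-1}v_i\;\leq\;2W.
    \end{aligned}
    \end{equation}
    The first inequality holds because $v_{i-1}\leq0$, $\psi_i\geq v_i$, and $v_{i-1}\alpha_i(\psi_{i-1})\geq0$. The second holds because $2v_{i-1}v_i\leq v_{i-1}^2+v_i^2$ and, by \eqref{eq:top}, $v_r=0$.

    Suppose that $x(0)\in\mathcal S$ and $x(T)\notin\mathcal S$. Since $\mathcal S$ is closed, there is a last time $t_0<T$ with $x(t_0)\in\mathcal S$. Since $\mathcal D$ is open, $x$ stays in $\mathcal D$ on $[t_0,t_1]$ for some $t_1\in(t_0,T]$. Then \eqref{eq:factor} and \eqref{eq:key} give
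    \[
        0<W(x(t_1))\leq e^{2(t_1-t_0)}W(x(t_0))=0,
    \]
    a contradiction.
\end{proof}

\begin{remark}
    The proof follows one solution at a time, so the dependence of the controller on $t$, $\hat\theta$, and the recorded data needs no separate treatment. It does not use uniqueness or forward completeness of solutions, compactness of $\mathcal S$, or nondegeneracy of the gradients of the $\psi_i$. Once the chain is defined, the only property of $\alpha_i$ used is that $\alpha_i(s)\leq0$ for $s<0$.
\end{remark}

Under an additional slope condition, keeping the terms discarded in \eqref{eq:key} bounds the constraint violation of solutions that start outside $\mathcal S$.

\begin{corollary}\label{cor:rate}
    In addition to the conditions of Theorem~\ref{thm:main}, suppose that for some $\kappa>0$ each $\alpha_i$ satisfies $\alpha_i(s)\leq\kappa s$ for $s\leq0$. Let $0<\rho<\kappa$ and $W_\rho\coloneqq\sum_{i=0}^{r-1}\rho^{-2i}v_i^2$. If $x$ remains in $\mathcal D$ on $[0,t]$, then
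    \[
        W_\rho(x(t))\leq e^{-2(\kappa-\rho)t}\,W_\rho(x(0)).
    \]
\end{corollary}

\begin{proof}
    We now have $v_{i-1}\alpha_i(\psi_{i-1})\geq\kappa v_{i-1}^2$. With $z_i\coloneqq\rho^{-i}v_i$, so that $z_r=0$, the calculation \eqref{eq:key} becomes
    \[
        \dot W_\rho\leq2\rho\sum_{i=1}^rz_{i-1}z_i-2\kappa W_\rho\leq-2(\kappa-\rho)W_\rho,
    \]
    and \eqref{eq:factor} applies.
\end{proof}

\section{Case Studies}
The following examples are not needed for the proof.

\subsection{Inverted Pendulum}
For the pendulum of \cite{Cohen}, $\dot x_1=x_2$, while the input and the unknown gravity and damping terms enter $\dot x_2$. Take $h=x_1+\frac\pi4$ and $\alpha_1(s)=\alpha_2(s)=5s$. Then $\psi_1=x_2+5h$ and
\[
    W=\min\{h,0\}^2+\min\{x_2+5h,0\}^2.
\]
Since $L_g\psi_1$ is a nonzero constant, $h$ is a HO-RaCBF on $\mathcal D=\R^2$ when $\mathcal U=\R$. For an estimator and controller as in Theorem~\ref{thm:main}, Corollary~\ref{cor:rate} with $\kappa=5$ and $\rho=1$ gives
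\[
    x_1(t)\geq-\tfrac\pi4-e^{-4t}\sqrt{W(x(0))},\qquad t\in\mathcal I,
\]
from every initial state, whether or not the estimates converge.

\subsection{Role of the Hypotheses}\label{sec:hyp}
The statement of \cite[Thm.~2]{Cohen} leaves implicit the initialization of $\hat\theta$ and the arguments at which $k\in\hat K_{\text{cbf}}$ is required. Three scalar examples show that it must be read as in Theorem~\ref{thm:main}. In each, $f=0$, $g=1$, $r=1$, $\alpha_1(s)=s$, and $\mathcal D=\mathcal U=\R$, and $h$ is a HO-RaCBF.

\emph{The initial estimate cannot be arbitrary.} Let $Y(x)=x$, $\Theta=\{0\}$, and $h=x-1$, so that $\nu\equiv0$. The controller $k=1-x-\hat\theta x$ always lies in $\hat K_{\text{cbf}}$. If $x(0)=1$ and $\hat\theta(0)=1\notin\Theta$, then $\dot x(0)=-1$ and the state leaves $\mathcal S$.

\emph{The constraint cannot be imposed only for $x\in\mathcal S$.} Let $Y(x)=x$ and $h=-x^2$, so that $\mathcal S=\{0\}$. Every input lies in $\hat K_{\text{cbf}}$ at $x=0$, yet $k\equiv1$ drives the state out of $\mathcal S$. In particular, the barrier inequality on $\mathcal S$ alone does not imply tangency to $\mathcal S$. See \cite[Ex.~4]{Konda} for the same phenomenon.

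\emph{The constraint cannot be imposed only for $\hat\theta\in\Theta$.} Let $Y(x)=[x\;\;0]$, $h=x$, $\Theta=\{(a,b)\,|\,0\leq a\leq b\leq1\}$, $\theta=(1,1)$, $\hat\theta(0)=0$, and $x(0)=1$. Here $\lambda\equiv0$ and $\nu\equiv\sqrt2$. The controller
\[
    k=\sqrt2|x|-(1+\hat\theta_1)x-(1+|x|)\max\{\hat\theta_1-\hat\theta_2,0\}
\]
lies in $\hat K_{\text{cbf}}$ whenever $\hat\theta\in\Theta$. Store only the window $[0,\Delta T]$, on which $x(t)=e^{\sqrt2t}>0$. Then $\hat\theta_2\equiv0$ and $\hat\theta_1$ increases to $1$, so the estimate leaves $\Theta$. While $x\geq0$, we have $\dot x=(\sqrt2-2\hat\theta_1)x-\hat\theta_1$, which is at most $-1/\sqrt2$ once $\hat\theta_1\geq1/\sqrt2$. Hence $x$ becomes negative in finite time.

\section{Conclusions}
We proved the HO-RaCBF safety theorem of Cohen and Belta, under its original hypotheses, by applying an integrating factor to two sums of squares: the squared estimation error and the squared violation of the barrier chain. The inequality $\dot W\leq2W$ is the same for every relative degree and every admissible choice of extended class $\mathcal K$ functions. It depends on the estimator only through $\|\tilde\theta\|\leq\nu$, so the argument also applies to any other estimator that supplies a valid error bound $\nu$.

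\end{document}
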